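# Sharp dimension conditions for the white noise approximation of densities with Hölder exponent at most 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of size $n$ from a density $f$ on $[0,1]$ is asymptotically equivalent to white noise with drift $f^{1/2}$ in two classical situations: for regular classes of finite Hellinger metric dimension (Le Cam), and for Hölder classes with exponent $\alpha>1/2$ that are bounded away from zero (Nussbaum). We determine how much dimension can be admitted when smoothness is insufficient. For densities bounded away from zero in a Hölder ball with $0<\alpha\le1/2$, equivalence holds uniformly over all sets of $N_n$ densities if and only if $N_n=o(n^{2\alpha})$. It holds for every fixed subset with Hellinger covering numbers $o(r^{-4\alpha})$, and fails for some subset with covering numbers $O(r^{-4\alpha})$. For $\alpha<1/2$, the critical growth of Le Cam's dimension at scale $r$ in such a ball is $8\alpha\log(1/r)/\log\log(1/r)$, including the constant. Without smoothness, every totally bounded regular class of infinite dimension has a regular, almost isometric copy for which equivalence fails.

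*Key words and phrases.* Deficiency, metric dimension, Hölder class, Hadamard matrix, Lindeberg method.

## 1. Introduction and main results

For a set $\Sigma$ of densities on $[0,1]$, let $\mathbb E_n(\Sigma)$ and $\mathbb G_n(\Sigma)$ be the experiments with respective observations

$$y_1,\dots,y_n\ \text{ i.i.d. with density } f,\qquad\qquad dy(t)=f^{1/2}(t)\,dt+\tfrac12n^{-1/2}\,dW(t),$$

where $f\in\Sigma$. We normalize Le Cam's deficiency $\delta$ to take values in $[0,1]$. Write $\Delta_n(\Sigma)$ for the larger and $\underline\Delta_n(\Sigma)$ for the smaller of the two deficiencies between these experiments. Asymptotic equivalence means $\Delta_n(\Sigma)\to0$.

Two quite different assumptions are known to yield equivalence. The first is smoothness. Fix $M>0$ and $0<\varepsilon<1$, and put

$$\Sigma_\alpha=\Big\{f:\ \int_0^1f=1,\quad f\ge\varepsilon,\quad |f(x)-f(y)|\le M|x-y|^\alpha\Big\}.$$

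Nussbaum (1996) proved equivalence for all $\Sigma\subset\Sigma_\alpha$ when $\alpha>1/2$.

The second assumption concerns the Hellinger metric $H(f,h)=\|f^{1/2}-h^{1/2}\|_2$. Let $N(\Sigma,r)$ be the least number of sets of diameter at most $r$ that cover $\Sigma$. Let $D(\Sigma,r)$ be the least $D$ such that, for all $r'\ge r$, every subset of $\Sigma$ of diameter at most $r'$ is covered by $2^D$ sets of diameter at most $r'/2$. The class has *finite metric dimension* if $D(\Sigma,r)$ is bounded in $r$. It is *regular* if it satisfies the Lindeberg condition

$$\sup\big\{n(P_f+P_h)(|f-h|>\eta h):\ f,h\in\Sigma,\ H^2(f,h)\le1/n\big\}\to0\quad\text{for all }\eta>0.\tag{1}$$

Le Cam (1985, Theorem 4.3) proved that a regular class of finite metric dimension satisfies $\Delta_n(\Sigma)\to0$; see Nussbaum (1996, Proposition 1.2 and Section 10).

Nussbaum presents his theorem as an extension of Le Cam's. He remarks that finite dimension is essential in the latter, and suggests that entropy and dimension methods could also be of use in the nonparametric problem. Every $\Sigma_\alpha$ is regular, because Hellinger and uniform convergence coincide on this compact set. So for $\alpha>1/2$ all subsets of $\Sigma_\alpha$ admit the white noise approximation, and for $\alpha\le1/2$ the finite dimensional ones do. We find how far the second statement extends.

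**Theorem 1.1.** *Let $0<\alpha\le1/2$.*

*(i) If $\Sigma\subset\Sigma_\alpha$ and $N(\Sigma,r)=o(r^{-4\alpha})$ as $r\to0$, then $\Delta_n(\Sigma)\to0$.*

*(ii) There is a countable compact $\Sigma\subset\Sigma_\alpha$ with $N(\Sigma,r)=O(r^{-4\alpha})$ and $\liminf_n\underline\Delta_n(\Sigma)>0$.*

Thus the critical box-counting dimension is $4\alpha$. It reaches only the value 2 at $\alpha=1/2$, whereas for any larger $\alpha$ no restriction is needed. The theorem reflects an exact answer to the question of how many densities a counterexample must contain.

**Theorem 1.2.** *Let $0<\alpha\le1/2$ and let $N_n$ be positive integers.*

*(i) $\sup\{\Delta_n(\Sigma):\Sigma\subset\Sigma_\alpha,\ |\Sigma|\le N_n\}\to0$ if and only if $N_n=o(n^{2\alpha})$.*

*(ii) If $\alpha<1/2$ and $N_nn^{-2\alpha}\to\infty$, then $\sup\{\underline\Delta_n(\Sigma):\Sigma\subset\Sigma_\alpha,\ |\Sigma|\le N_n\}\to1$.*

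In terms of Le Cam's own dimension, the threshold has a sharp constant. Put

$$\gamma(\Sigma)=\limsup_{r\to0}\,D(\Sigma,r)\,\frac{\log\log(1/r)}{\log(1/r)}.$$

**Theorem 1.3.** *Let $0<\alpha<1/2$.*

*(i) If $\Sigma\subset\Sigma_\alpha$ and $\gamma(\Sigma)<8\alpha$, then $\Delta_n(\Sigma)\to0$.*

*(ii) There is a countable compact $\Sigma\subset\Sigma_\alpha$ with $\gamma(\Sigma)=8\alpha$ and $\limsup_n\Delta_n(\Sigma)=1$.*

These thresholds vanish as $\alpha\to0$. When only (1) is assumed, Le Cam's theorem has a converse.

**Theorem 1.4.** *Let $\Sigma$ be a regular, Hellinger totally bounded set of densities on $[0,1]$ that does not have finite metric dimension. For every $\eta\in(0,1/2)$ there is a map $f\mapsto f^*$ of $\Sigma$ onto a regular set $\Sigma^*$ of densities on $[0,1]$ such that*

$$(1-\eta)H(f,h)\le H(f^*,h^*)\le H(f,h)\qquad\text{and}\qquad\limsup_n\Delta_n(\Sigma^*)=1 .$$

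Finite metric dimension is preserved by bi-Lipschitz maps. Hence a totally bounded regular class has finite dimension *if and only if* equivalence holds for all its regular bi-Lipschitz images. Theorem 1.4 applies in particular to Nussbaum's Hölder balls.

The closest earlier lower bound is that of Brown and Zhang (1998), who showed nonequivalence at smoothness $1/2$. Ray and Schmidt-Hieber (2018) found the order of both deficiencies for $1/2<\alpha\le1$. These lower bounds perturb the density independently on many intervals, and so use exponentially many densities. We take from these authors the use of short intervals and the comparison of Bayes risks. The two-point examples of Ray and Schmidt-Hieber (2019) require densities close to zero.

On the positive side, Brown, Carter, Low and Zhang (2004) proved equivalence for classes that are bounded away from zero and compact in both $B^{1/2}_{2,2}$ and $B^{1/2}_{4,4}$. Theorem 1.1(i) reaches classes outside their theorem and Le Cam's. For $\alpha<1/2$, $s>1/(4\alpha)$ and small $a>0$, an example is the sequence $1+ai^{-s}\sin(2\pi\lfloor i^{s/\alpha}\rfloor x)$, $i\ge1$.

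Our upper bound combines Lindeberg's replacement method with Nussbaum's device of exchanging the two halves of the data in turn. Its second moment calculation is related to Zhai's (2018) proof of a high dimensional central limit theorem. That paper and Huang, Lin, Wang and Pang (2026) also give obstructions to Gaussian *couplings*; here we need obstructions to all Markov kernels.

Sections 2 and 3 state the two main estimates and deduce Theorems 1.1, 1.2 and 1.3(i). The estimates are proved in Sections 4 and 5. Sections 6 and 7 contain the remaining examples, and Section 8 lists the standard facts (F1)–(F4) used throughout. The letters $C,c$ denote positive constants that depend only on $\alpha,M,\varepsilon$ and may change from line to line.

## 2. The approximation for small parameter sets

Let $\mathbb P_n(\Sigma)$ be the experiment of observing a Poisson process with intensity $nf$. By (F4) it may replace $\mathbb E_n(\Sigma)$, uniformly over $\Sigma\subset\Sigma_\alpha$. In $\mathbb P_n$ and $\mathbb G_n$ we allow real $n$.

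Our local parameter sets are not balls. They may contain densities far from the center, provided there are few of them. This is what removes logarithmic factors from the thresholds.

**Proposition 2.1.** *Let $n\ge1$ and $f_0\in\Sigma_\alpha$, and let $A\subset\Sigma_\alpha$ be finite with $\sum_{f\in A}\exp\{nH^2(f,f_0)/4\}\le B$. Then*

$$\Delta(\mathbb P_n(A),\mathbb G_n(A))\le C(Bn^{-2\alpha})^{1/(12\alpha+6)}.$$

Such a set can be found from half of the data. For finite $\Sigma$ define

$$B_n(\Sigma)=\max_{f\in\Sigma}\sum_{h\in\Sigma}\exp\{-nH^2(f,h)/8\}\le|\Sigma|.$$

**Lemma 2.2.** *Let $\Sigma$ be finite and $\eta>0$. In each of $\mathbb P_{n/2}(\Sigma)$ and $\mathbb G_{n/2}(\Sigma)$ there are statistics $\hat A\subset\Sigma$ and $\hat f\in\Sigma$ such that $P_f(f\notin\hat A)\le\eta$ for all $f\in\Sigma$, and*

$$\sum_{h\in\hat A}\exp\{nH^2(h,\hat f)/8\}\le B_n(\Sigma)/\eta .$$

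*Proof.* Let $\Lambda_f$ be the likelihood, and put

$$\Xi_f=\sum_{h\in\Sigma}\mathbf 1\{\Lambda_h\ge\Lambda_f\}\exp\{nH^2(f,h)/8\},\qquad\hat A=\{f:\Xi_f\le B_n(\Sigma)/\eta\}.$$

By (F2), $P_f(\Lambda_h\ge\Lambda_f)\le\exp\{-nH^2(f,h)/4\}$. Hence $E_f\Xi_f\le B_n(\Sigma)$, and Markov's inequality gives the coverage. Let $\hat f$ be an element of $\hat A$ with *smallest* likelihood, or any density in $\Sigma$ if $\hat A$ is empty. Every $h\in\hat A$ contributes to $\Xi_{\hat f}$, which proves the displayed bound. □

**Theorem 2.3.** *For $n\ge2$ and finite $\Sigma\subset\Sigma_\alpha$,*

$$\Delta(\mathbb P_n(\Sigma),\mathbb G_n(\Sigma))\le C\big(B_n(\Sigma)n^{-2\alpha}\big)^{1/(12\alpha+7)}.$$

*Proof.* Put $\nu=B_n(\Sigma)n^{-2\alpha}$, and let $\mathbb X$ be $\mathbb P_{n/2}$ or $\mathbb G_{n/2}$. To pass between $\mathbb X\otimes\mathbb P_{n/2}$ and $\mathbb X\otimes\mathbb G_{n/2}$, keep the first observation and compute $(\hat A,\hat f)$ from it. Apply to the second observation a kernel that Proposition 2.1, with $n/2$ in place of $n$, provides for this pair. There are finitely many pairs, so this defines a Markov kernel. In either direction its error is at most $\eta+C(\nu/\eta)^{1/(12\alpha+6)}$. Take $\eta=\nu^{1/(12\alpha+7)}$, use both choices of $\mathbb X$, and apply (F2). □

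We do not claim that the outer exponent in Theorem 2.3 is optimal.

*Proof of the positive assertions in Theorems 1.1–1.3.* Sufficiency in Theorem 1.2(i) is immediate. For the other two assertions fix $\eta\in(0,1)$ and put $r=\eta n^{-1/2}$. By (F2), replacing $\Sigma$ by an $r$-net $\Sigma'\subset\Sigma$ changes $\Delta(\mathbb P_n,\mathbb G_n)$ by at most $2\eta$. So it suffices to find nets with $B_n(\Sigma')=o(n^{2\alpha})$. In Theorem 1.1(i) there is a net with $N(\Sigma,r)=o(n^{2\alpha})$ points.

In Theorem 1.3(i), let $\Sigma'$ be a maximal subset with mutual distances greater than $r$, and put $D=\max(1,D(\Sigma,r))$. By repeated halving, a ball of radius $2^{j+1}r$ contains at most $2^{D(j+2)}$ points of $\Sigma'$. Since $y^De^{-y^2/16}\le(8D)^{D/2}$ for $y>0$,

$$B_n(\Sigma')\le1+\sum_{j\ge0}2^{D(j+2)}e^{-4^j\eta^2/8}\le1+(4/\eta)^D(8D)^{D/2}\sum_{j\ge0}e^{-4^j\eta^2/16}.$$

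Here $D\le(\gamma(\Sigma)/2+o(1))\log n/\log\log n$. Therefore $B_n(\Sigma')\le n^{\gamma(\Sigma)/4+o(1)}=o(n^{2\alpha})$. □

## 3. The counterexamples

On intervals of length of order $1/n$, the Hölder condition permits oscillations of height $n^{-\alpha}$. About $m\asymp n^{2\alpha}$ such intervals carry a detectable signal, and they support $m$ orthogonal alternatives. In white noise the $m$ likelihood ratios are independent. In the sample they are governed by a vector of counts, which has few likely values when most intervals are empty.

Let $m$ be a power of two, and let $(\omega_{\theta j})$ be an $m\times m$ Hadamard matrix: its entries are $\pm1$ and its rows are orthogonal. We use two experiments with parameter $\theta\in\{1,\dots,m\}$.

- In $\mathbb O(m,T)$ one observes $Y\sim N(Te_\theta,I_m)$.
- In $\mathbb C(m,\kappa,R)$ one observes independent Poisson counts $X_j^\pm$, $j\le m$, with means $\kappa(1\pm b\,\omega_{\theta j})/2$, where $b=R(\kappa m)^{-1/2}\le1$.

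With $\Phi$ the standard normal distribution function, put

$$J(R)=2\Phi(R/2)-1,\qquad\beta(\kappa)=2\kappa\log(1+1/\kappa)+2\log(1+\kappa).$$

Note that $\beta(\kappa)\to0$ as $\kappa\to0$.

**Proposition 3.1.** *Let $m,\kappa,R,T$ vary so that $\kappa\le1$, $\kappa m\to\infty$, and $R,T$ stay in a compact subset of $(0,\infty)$. Then*

$$\delta\big(\mathbb C(m,\kappa,R),\mathbb O(m,T)\big)\ge J(T)-\{\beta(\kappa)(e^{R^2}-1)\}^{1/2}-o(1).\tag{2}$$

*Suppose also that $\{1,\dots,m\}$ is partitioned into groups whose least size tends to infinity. Let $\mathbb F$ be an experiment whose laws depend on $\theta$ only through its group. Assume that these laws have densities with second moments at most $K$ under a common probability measure, where $K$ may vary with $m$. Then*

$$\delta\big(\mathbb O(m,T)\otimes\mathbb F,\mathbb C(m,\kappa,R)\big)\ge J(R)-3\{K\beta(\kappa)(e^{T^2}-1)\}^{1/2}-o(1).\tag{3}$$

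The factor $\mathbb F$ is needed only in Section 6. Elsewhere we take one group, a trivial $\mathbb F$ and $K=1$.

To realize these experiments in $\Sigma_\alpha$, put $a_0=\min(M/(2\pi),1-\varepsilon)$. For real $k\ge m$ and $0<a\le a_0k^{-\alpha}$ define

$$f_\theta(x)=1+a\,\omega_{\theta j}\sin(2\pi kx),\qquad x\in I_j=[(j-1)/k,\,j/k),\quad j\le m,\tag{4}$$

and $f_\theta=1$ elsewhere. Whatever the signs, $|f_\theta(x)-f_\theta(y)|\le2\pi a\min(1,k|x-y|)$, so $f_\theta\in\Sigma_\alpha$. Call this set of $m$ densities $\Sigma(m,k,a)$, and write $\succeq$ for "at least as informative as".

**Lemma 3.2.** *Let $\kappa=n/k$ and $R^2=\kappa ma^2$. On $\Sigma(m,k,a)$,*

$$\mathbb C(m,\kappa,R)\succeq\mathbb P_n\succeq\mathbb C(m,\kappa,2R/\pi),$$

*and $\mathbb G_n$ is equivalent to $\mathbb O(m,T)$ for some $T$ with $R^2/2\le T^2\le R^2$.*

*Proof.* Given the counts, place $X_j^\pm$ independent points in $I_j$ with density $k(1\pm\sin2\pi kx)$, and add a Poisson process of intensity $n$ outside the cells. The result is a Poisson process with intensity $nf_\theta$. Conversely, counting the points in the two halves of each cell gives $\mathbb C(m,\kappa,2R/\pi)$.

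On $I_j$, the function $f_\theta^{1/2}$ is the sum of a term free of $\theta$ and

$$\omega_{\theta j}\,\frac{a\sin2\pi kx}{(1+a\sin2\pi kx)^{1/2}+(1-a\sin2\pi kx)^{1/2}}.$$

These second terms are orthogonal for different $\theta$ and have equal norms. The denominator lies in $[\sqrt2,2]$. Multiplying by $2n^{1/2}$ gives the bounds on $T$. □

Suppose now that $n\to\infty$, $\kappa\le1$, $\kappa m\to\infty$, and $R$ stays in a compact subset of $(0,\infty)$. Proposition 3.1, Lemma 3.2 and (F4) give

$$\underline\Delta_n(\Sigma(m,k,a))\ge J(R/2)-3\{\beta(\kappa)(e^{R^2}-1)\}^{1/2}-o(1).\tag{5}$$

For $R\le1$ we have $J(R/2)\ge R/6$ and $e^{R^2}-1\le2R^2$. Hence there is an absolute constant $\kappa_0\in(0,1)$ such that

$$\underline\Delta_n(\Sigma(m,k,a))\ge R/12-o(1)\qquad\text{if }\kappa\le\kappa_0,\ R\le1.\tag{6}$$

In the next two proofs $a=a_0k^{-\alpha}$.

*Proof of the negative assertions in Theorem 1.2.* Suppose that $N_n\ge\lambda n^{2\alpha}$ along a subsequence, where $0<\lambda\le1$. Take $k=n/\kappa_0$, and let $m$ be the largest power of two not exceeding $\lambda n^{2\alpha}$. Then $m\le k$, and $R^2$ lies between $\lambda a_0^2\kappa_0^{1+2\alpha}/2$ and 1. Now (6) proves necessity in (i).

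For (ii), let $\eta>0$. Choose $R_1$ with $J(R_1/2)\ge1-\eta$, and then $\kappa\le1$ with $3\beta(\kappa)^{1/2}e^{R_1^2}\le\eta$. Take $k=n/\kappa$ and a power of two $m$ such that $R_1^2\le R^2<2R_1^2$. Then $m\asymp n^{2\alpha}$, so eventually $m\le\min(k,N_n)$. The right side of (5) is at least $1-2\eta-o(1)$. □

*Proof of Theorem 1.1(ii).* For $k=2,4,8,\dots$ let $m_k$ be the largest power of two not exceeding $k^{2\alpha}$. Let $\Sigma$ consist of the uniform density and all the sets $\Sigma(m_k,k,a_0k^{-\alpha})$. It is a convergent sequence together with its limit.

A density in the set with index $k$ satisfies $H^2(f,1)\le\|f-1\|_2^2\le1/k$. Thus the uniform density and all the sets with $k\ge4r^{-2}$ form one set of diameter at most $r$. The other sets contain $O(r^{-4\alpha})$ densities in total.

Given $n$, choose $k$ with $\kappa_0/2<n/k\le\kappa_0$. Then $\kappa_0a_0^2/4\le R^2\le1$, and (6) applies. □

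## 4. Interpolation of Bayes gains

We prove Proposition 2.1. Put $\sigma=(Bn^{-2\alpha})^{1/(12\alpha+6)}$. We may assume that $\sigma$ is below a small constant, since otherwise the bound is trivial. Let

$$d\mu=nf_0\,dx,\qquad g_f=\log(f/f_0),\qquad\rho_f=\|g_f\|_{L_2(\mu)}.$$

All densities in $\Sigma_\alpha$ take values in $[\varepsilon,1+M]$. Hence $g_f$ has Hölder constant at most $C$, and $\rho_f^2\le CnH^2(f,f_0)$. The shells $A_q=\{f\in A:q-1\le\rho_f<q\}$, $q=1,2,\dots$, therefore satisfy

$$|A_q|\le CBe^{-cq^2}.\tag{7}$$

We shall adjoin a weak Gaussian observation to both experiments. For $f\in A_q$ put

$$s_f=\sigma\,(g_f/q,\ e_f)\in L_2(\mu)\oplus\mathbb R^{A_q}.$$

Let $\mathcal H_q$ be the span of these vectors, and let $\mathcal H$ be the orthogonal direct sum of the $\mathcal H_q$. The $s_f$, $f\in A$, form a basis of $\mathcal H$, and $|s_f|\le2\sigma$. For $x\in[0,1]$ define $u_q(x)\in\mathcal H_q$ by

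$$\langle u_q(x),s_f\rangle=g_f(x),\qquad f\in A_q.$$

For an empty shell, $u_q=0$.

**Lemma 4.1.** *For $z\in\mathcal H_q$, $x\in[0,1]$ and $f\in A_q$,*

$$\int\langle u_q,z\rangle^2d\mu\le(q/\sigma)^2|z|^2,\qquad|u_q(x)|\le C\sigma^2e^{-cq^2},\qquad\|g_f\|_\infty\le C\sigma^3e^{-cq^2}.$$

*Proof.* Write $z=\sum\lambda_fs_f$ and $g=\sum\lambda_fg_f$. Then $\langle u_q(x),z\rangle=g(x)$ and

$$|z|^2=\sigma^2\big(q^{-2}\|g\|^2_{L_2(\mu)}+|\lambda|^2\big).$$

This gives the first inequality. The function $g$ has Hölder constant at most $C|\lambda||A_q|^{1/2}$. Comparing $g(x)$ with the average of $g$ over an interval of length $w\le1$ containing $x$, we get

$$|g(x)|\le(\varepsilon nw)^{-1/2}\|g\|_{L_2(\mu)}+C|\lambda||A_q|^{1/2}w^\alpha.$$

For $w=(n|A_q|)^{-1/(2\alpha+1)}$, the right side is at most

$$C(q/\sigma)\big(|A_q|n^{-2\alpha}\big)^{1/(4\alpha+2)}|z|\le C\sigma^2e^{-cq^2}|z|,$$

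by (7). This proves the second inequality. The third follows on taking $z=s_f$. □

Let $Z$ be standard normal in $\mathcal H$, and put $\Psi(v,z)=e^{\langle v,z\rangle-|v|^2/2}-1-\langle v,z\rangle$. For $0\le\tau\le1$ let

$$v_{q,\tau}(x)=\tau u_q(x)+\sum_{l>q}u_l(x).$$

In the next lemma it is essential that the integral stands inside the absolute value.

**Lemma 4.2.** *For $f\in A_q$ and $0\le\tau\le1$,*

$$E\Big|\int g_f(x)\,\Psi(v_{q,\tau}(x),Z+s_f)\,d\mu(x)\Big|\le C\sigma.$$

*Proof.* Write $v=v_{q,\tau}$. Lemma 4.1 gives $\sup_x|v(x)|\le C\sigma^2e^{-cq^2}\le1$. With $b(x)=\langle v(x),s_f\rangle=\tau g_f(x)$,

$$\Psi(v,Z+s_f)=e^b\,\Psi(v,Z)+(e^b-1)\langle v,Z\rangle+(e^b-1-b).$$

The last two terms contribute at most $C\rho_f^2(\sup|v|+\|g_f\|_\infty)\le C\sigma^2$.

For vectors $v,v'$ of norm at most one,

$$0\le E\,\Psi(v,Z)\Psi(v',Z)=e^{\langle v,v'\rangle}-1-\langle v,v'\rangle\le\langle v,v'\rangle^2.$$

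So the contribution of the first term has second moment at most

$$C\iint|g_f(x)g_f(x')|\,\langle v(x),v(x')\rangle^2\,d\mu(x)\,d\mu(x')\le C\rho_f^2\sup_{x'}\int\langle v(x),v(x')\rangle^2d\mu(x),$$

where we used $2|g_f(x)g_f(x')|\le g_f^2(x)+g_f^2(x')$. By Minkowski's inequality and Lemma 4.1, this is at most

$$Cq^2\Big(\sum_{l\ge q}(l/\sigma)\,\sigma^2e^{-cl^2}\Big)^2\le C\sigma^2.\qquad\square$$

*Proof of Proposition 2.1.* The experiment $\mathbb G_n(A)$ is equivalent to the Gaussian shift on $L_2(\mu)$ with signals $2(e^{g_f/2}-1)$. Let $\mathbb G'$ be the shift with signals $g_f$. The two signals differ in norm by at most $C\|g_f\|_\infty\rho_f\le C\sigma^3$. Let $\mathbb S$ be the Gaussian shift on $\mathcal H$ with signals $s_f$. By (F3), adjoining $\mathbb S$ moves any experiment by at most $2\sigma$. It therefore suffices to prove

$$\Delta(\mathbb P_n(A)\otimes\mathbb S,\ \mathbb G'\otimes\mathbb S)\le C\sigma.\tag{8}$$

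Fix a prior $\pi$ on $A$, a finite decision set and a gain function $\psi$ with values in $[0,1]$. For $\ell\in\mathbb R^A$ put

$$V(\ell)=\max_d\sum_f\pi_f\psi(f,d)e^{\ell_f},\qquad U(\ell)=EV(\ell+\xi(Z)),$$

where $\xi_f(z)=\langle s_f,z\rangle-|s_f|^2/2$. The function $V$ is locally Lipschitz, with $0\le\partial_fV\le\pi_fe^{\ell_f}$ almost everywhere. Since $\xi(Z)$ is a nondegenerate normal vector, $U$ is smooth, and each of its derivatives is bounded by a multiple of $\sum_fe^{\ell_f}$. Also $0\le\partial_fU\le\pi_fe^{\ell_f}$.

Write $g(x)=(g_f(x))_{f\in A}$. Let $X(t)$ be the compound Poisson process in $\mathbb R^A$ that jumps by $g(x)$ at rate $\mu(dx)$. Let $Y(t)$ be an independent Brownian motion with drift $(-\rho_f^2/2)_f$ and covariance matrix $(\int g_fg_h\,d\mu)_{f,h}$. Because $\int(e^{g_f}-1)\,d\mu=0$, we have $Ee^{X_f(t)}=Ee^{Y_f(t)}=1$. Put

$$\varphi(t)=EU(X(t)+Y(1-t)).$$

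By (F1), $\varphi(1)$ and $\varphi(0)$ are the Bayes gains in the two experiments of (8). Subtracting the two generators gives $\varphi'(t)=E\,\Gamma(X(t)+Y(1-t))$, where

$$\Gamma(\ell)=\int Q(g(x))\,d\mu(x)-\sum_f\partial_fU(\ell)\int\big(e^{g_f}-1-g_f-\tfrac12g_f^2\big)\,d\mu\tag{9}$$

and $Q(y)=U(\ell+y)-U(\ell)-U'(\ell)[y]-\frac12U''(\ell)[y,y]$. Each integral in the sum in (9) is at most $C\|g_f\|_\infty\rho_f^2\le C\sigma^3$ in absolute value.

For the first term of (9), let $Sv=(\langle s_f,v\rangle)_{f\in A}$. Move from $0$ to $g(x)$ one shell at a time, beginning with the outermost. This gives

$$Q(g(x))=\sum_q\sum_{f\in A_q}\int_0^1g_f(x)\,\partial_fQ(Sv_{q,\tau}(x))\,d\tau.\tag{10}$$

Since $\xi(Z)+Sv=\xi(Z+v)$, a Gaussian change of measure yields

$$\partial_fU(\ell+Sv)=E\big[\partial_fV(\ell+\xi(Z))\,e^{\langle v,Z\rangle-|v|^2/2}\big].$$

Removing the constant and linear terms in $v$, we obtain

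$$\partial_fQ(Sv)=E\big[\partial_fV(\ell+\xi(Z))\,\Psi(v,Z)\big].$$

Insert this in (10) and integrate over $x$ first. Then bound $\partial_fV(\ell+\xi(Z))$ by $\pi_fe^{\ell_f}e^{\xi_f(Z)}$. The last factor shifts $Z$ by $s_f$, so Lemma 4.2 applies. Altogether

$$|\Gamma(\ell)|\le C\sigma\sum_f\pi_fe^{\ell_f}.$$

Hence $|\varphi'(t)|\le C\sigma$, uniformly over the decision problem, and (8) follows from (F1). □

## 5. Two list problems

We prove Proposition 3.1. In both decision problems the prior is uniform. The statistician selects a list of parameter values from a prescribed collection, and gains 1 if the list contains $\theta$.

Write $P_\theta$ for the laws in $\mathbb C(m,\kappa,R)$, and $P_0$ for the law with $b=0$. Let $\mathcal X$ be the set of count vectors with total at most $2\kappa m$. The total is Poisson$(\kappa m)$ under all these laws, so

$$P_\theta(\mathcal X)=P_0(\mathcal X)\to1.\tag{11}$$

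For $0<z<1$, summing $z^{\text{total}}$ over all count vectors gives $|\mathcal X|\le z^{-2\kappa m}(1-z)^{-2m}$. With $z=\kappa/(1+\kappa)$ and $\beta=\beta(\kappa)$, this becomes

$$|\mathcal X|\le e^{\beta m}.\tag{12}$$

Fix $\eta>0$; it is sent to zero at the end of each proof.

*Proof of (2).* Put $p=\Phi(-T/2)$. Let $w(x)\in\mathbb R^m$ have coordinates $w_\theta(x)=(dP_\theta/dP_0)(x)-1$. Allow those lists $A$ for which $|A|\le(p+\eta)m$ and

$$\sum_\theta(\mathbf 1_A(\theta)-p)\,w_\theta(x)\le\big((\beta m)^{1/2}+1\big)|w(x)|\qquad\text{for all }x\in\mathcal X.\tag{13}$$

In $\mathbb O(m,T)$ consider $A=\{\theta':Y_{\theta'}>T/2\}$. If $Y$ were centered, the indicators would be independent Bernoulli$(p)$ variables. By Hoeffding's inequality and (12), condition (13) would then hold without the "$+1$", outside an event of probability at most $e^{\beta m}e^{-2\beta m}\to0$. Adding $Te_\theta$ changes at most one indicator, and so changes the left side of (13) by at most $|w(x)|$. Together with the law of large numbers for $|A|$, this shows that $A$ is allowed with probability tending to one. It contains $\theta$ with probability $1-p$. So the Bayes gain in $\mathbb O(m,T)$ is at least $1-p-o(1)$.

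In $\mathbb C(m,\kappa,R)$, a rule $x\mapsto A(x)$ gains at most

$$P_0(\mathcal X^c)+m^{-1}E_0\,\mathbf 1_{\mathcal X}\Big(|A|+\sum_\theta(\mathbf 1_A(\theta)-p)w_\theta+p\sum_\theta w_\theta\Big).$$

The last sum contributes zero, by (11). Also $E_0w_\theta^2=e^{R^2}-1$, so $E_0|w|\le\{m(e^{R^2}-1)\}^{1/2}$. By (13), the gain is at most

$$p+\eta+\{\beta(e^{R^2}-1)\}^{1/2}+o(1).$$

Since $1-2p=J(T)$, (F1) gives (2). □

*Proof of (3).* Now put $p=\Phi(-R/2)$ and

$$S_\theta(x)=(\kappa m)^{-1/2}\sum_j\omega_{\theta j}(x_j^+-x_j^-).$$

Under $P_\theta$ the vector $(S_{\theta'})_{\theta'}$ has mean $Re_\theta$ and identity covariance. Its joint cumulants of order $i\ge3$ are at most $(\kappa m)^{1-i/2}$ in absolute value. Hence pairs of coordinates are asymptotically normal, uniformly in all indices.

Consequently the set $\{\theta':S_{\theta'}(X)>R/2\}$ contains $\theta$ with probability $1-p+o(1)$. By Chebyshev's inequality, it contains a fraction $p+o_P(1)$ of the group of $\theta$, uniformly in $\theta$.

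Obtain $A(x)$ from $\{\theta':S_{\theta'}(x)>R/2\}$ by deleting every group in which the fraction exceeds $p+\eta$. Allow the lists $A(x)$, $x\in\mathcal X$. By (11), the Bayes gain in $\mathbb C(m,\kappa,R)$ is at least $1-p-o(1)$.

In $\mathbb O(m,T)\otimes\mathbb F$ the likelihood is $\Lambda_\theta\Lambda'_\theta$, where $\Lambda_\theta=\exp(TY_\theta-T^2/2)$ and $\Lambda'_\theta$ is the density in $\mathbb F$. Under the reference measure the $\Lambda_\theta$ are i.i.d. with mean 1 and variance $e^{T^2}-1$, and they are independent of $\Lambda'$. Since $\Lambda'$ is constant on groups,

$$\sum_{\theta\in A(x)}\Lambda'_\theta\le(p+\eta)\sum_\theta\Lambda'_\theta.$$

The Bayes gain is therefore at most

$$p+\eta+m^{-1}E\max_{x\in\mathcal X}\sum_{\theta\in A(x)}\Lambda'_\theta(\Lambda_\theta-1).$$

Condition on $\Lambda'$ and symmetrize with random signs. The maximal inequality for finitely many sub-Gaussian variables, together with (12), bounds the last term by

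$$\frac2m(2\beta m)^{1/2}\,E\Big(\sum_\theta(\Lambda'_\theta)^2(\Lambda_\theta-1)^2\Big)^{1/2}\le3\{K\beta(e^{T^2}-1)\}^{1/2}.$$

Now (F1) gives (3). □

## 6. A tree of densities

The $m$ densities in (4) are equidistant, so their dimension is $\log_2m$. We lower it by spreading them over many scales.

*Proof of Theorem 1.3(ii).* Fix $R>0$ and let $n$ be large. Let $L$ be the largest integer with $4^L\le\log n/\log\log n$, and put

$$\kappa=\exp\{-\log n/(\log\log n)^{1/2}\},\qquad k=n/\kappa.$$

Let $D$ be the least integer for which $m=2^{DL}$ satisfies $\kappa ma_0^2k^{-2\alpha}\ge R^2$. Define $a\le a_0k^{-\alpha}$ by $\kappa ma^2=R^2$. Then

$$m=n^{2\alpha+o(1)},\qquad D\sim4\alpha\frac{\log n}{\log\log n},\qquad\kappa m\to\infty.$$

Since $\alpha<1/2$, eventually $4^Lm\le k$.

Index the rows of the Hadamard matrix by $\theta\in\{1,\dots,2^D\}^L$. Let $\theta^{(i)}$ be $\theta$ with its first $i$ coordinates replaced by 1. Take $4^{L-1}$ consecutive blocks, each of $m$ cells of length $1/k$. On block $q$ define $f_\theta$ as in (4), using row $\theta^{(i)}$ with $i=\lceil\log_4q\rceil$. Put $f_\theta=1$ outside the blocks. These densities belong to $\Sigma_\alpha$. They have a common Hellinger distance $\rho$ from the uniform density, and $\rho^2\le R^2n^{-1}\log n$.

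If $i$ is the last coordinate at which $\theta$ and $\theta'$ differ, the two densities differ on exactly $4^{i-1}$ blocks, and on exactly $m/2$ cells in each of them. Thus $H(f_\theta,f_{\theta'})$ is a fixed multiple of $2^i$. Any subset with at least two elements splits, according to its last nonconstant coordinate, into at most $2^D$ sets of at most half its diameter.

Apply Lemma 3.2 to the first block. It shows that $\mathbb P_n\succeq\mathbb C(m,\kappa,2R/\pi)$, and that $\mathbb G_n$ is equivalent to $\mathbb O(m,T)\otimes\mathbb F$ with $R^2/2\le T^2\le R^2$. Here $\mathbb F$ is the Gaussian shift on the other blocks. Its signals depend only on $(\theta_2,\dots,\theta_L)$ and have squared norm at most $4^LR^2$. So (3) applies with groups of size $2^D$ and $K=\exp(4^LR^2)$. Since $K\beta(\kappa)\to0$, on this set

$$\delta(\mathbb G_n,\mathbb E_n)\ge J(R/2)-o(1).$$

For $j=1,2,\dots$ carry out this construction with $R=j$ and $n=n_j$, obtaining a set $\Sigma^{(j)}$ with parameters $D_j,\rho_j$. Choose $n_j$ increasing so fast that

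$$\Delta_{n_j}(\Sigma^{(j)})\ge J(j/2)-\frac1j,\qquad D_j\le\Big(4\alpha+\frac1j\Big)\frac{\log n_j}{\log\log n_j},\qquad\rho_j\le n_j^{-1/2+1/j}.$$

Require also that distinct points of $\{1\}\cup\Sigma^{(1)}\cup\dots\cup\Sigma^{(j-1)}$ are at least $8\rho_j$ apart. Then $\Sigma=\{1\}\cup\bigcup_j\Sigma^{(j)}$ is countable and compact, and $\limsup_n\Delta_n(\Sigma)=1$.

Consider a subset of $\Sigma$ of diameter at most $r'$. If $r'\ge4\rho_1$, all of $\Sigma$ has diameter at most $r'/2$. Otherwise let $j$ be the last index with $4\rho_j>r'$. Each point of an earlier $\Sigma^{(i)}$ is at distance at least $7\rho_j>r'$ from all other points of $\Sigma$. The later sets, together with the uniform density, have diameter at most $r'/2$. So our subset is covered by $2^{D_j}+1$ sets of diameter at most $r'/2$. Hence, for small $r$,

$$D(\Sigma,r)\le1+\max\{D_j:4\rho_j>r\}.$$

If $4\rho_j>r$, then $(1/2-1/j)\log n_j\le\log(4/r)$. It follows that $\gamma(\Sigma)\le8\alpha$, and part (i) forces equality. □

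## 7. The converse to Le Cam's theorem

**Lemma 7.1.** *Let a totally bounded metric space not have finite metric dimension. For every $m$ and $\zeta>0$, there are $d\in(0,\zeta)$ and $m$ points whose mutual distances lie in $[d,(1+\zeta)d]$.*

*Proof.* For every $N$ there are $r>0$ and a set of diameter at most $r$ that cannot be covered by $N$ sets of diameter at most $r/2$. This set contains more than $N$ points with mutual distances in $(r/4,r]$. Total boundedness forces $r\to0$ as $N\to\infty$. Divide $(r/4,r]$ into intervals with endpoint ratio at most $1+\zeta$; their number can be taken to depend only on $\zeta$. Color each pair of points by the interval containing its distance, and apply Ramsey's theorem. □

*Proof of Theorem 1.4.* Put $f^*(x)=f(x/(1-\eta))$ for $x<1-\eta$. On $[1-\eta,1]$ the density $f^*$ will equal 1, except on consecutive disjoint intervals $U_1,U_2,\dots$ with $|U_j|\le\eta2^{-j}$. Let $H_j(f,h)$ be the $L_2$ distance of $(f^*)^{1/2}$ and $(h^*)^{1/2}$ over $[0,1-\eta)\cup U_1\cup\dots\cup U_j$. Then $H_0^2=(1-\eta)H^2$. We construct $f^*$ on $U_j$ inductively so that

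$$H_j^2-H_{j-1}^2\le\eta2^{-j}H^2.\tag{14}$$

This gives the asserted bounds on $H(f^*,h^*)$. It also shows that Lemma 7.1 applies to $(\Sigma,H_{j-1})$.

*Step $j$.* Put $R=j$ and $T^2=32R^22^j/\eta$. By (3) we can choose first $\kappa$ and then $m$ so that

$$\delta\big(\mathbb O(m,2T),\mathbb C(m,\kappa,R)\big)\ge J(j)-1/j,\qquad b:=R(\kappa m)^{-1/2}\le1/(2j).\tag{15}$$

Put

$$T_*^2=T^2+\kappa m\big((1+b)^{1/2}-(1-b)^{1/2}\big)^2\le T^2+2R^2\le4T^2.$$

By (F3) there is $\tau_j>0$ with the following property. Any Gaussian shift with $m$ signals, whose squared mutual distances are within $\tau_j$ of $2T_*^2$, is within $1/j$ of $\mathbb O(m,T_*)$.

Take $t_1,\dots,t_m\in\Sigma$ and $d$ from Lemma 7.1, applied to $H_{j-1}$, and put $n=n_j=\lfloor T^2/(2d^2)\rfloor$. As $\zeta\to0$ we have $n\to\infty$. Choose $\zeta$ so small that the following hold:

- $n>n_{j-1}$ (with $n_0=0$) and $nd^2\ge T^2/4$;
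- $|4nH_{j-1}^2(t_\theta,t_{\theta'})-2T^2|\le\tau_j/2$ for $\theta\ne\theta'$;
- $\kappa m/n\le\eta2^{-j}$, and $\kappa m/n\le2^{-j}\tau_i/(4n_i)$ for all $i<j$;
- Binomial$(n,\kappa m/n)$ is within $1/j$ of Poisson$(\kappa m)$ in total variation.

Let $U_j$ consist of $m$ cells of length $\kappa/n$. Let $\chi$ equal $+1$ on the left half and $-1$ on the right half of each cell. On cell $i$ put

$$f^*=1+b\chi\sum_\theta\omega_{\theta i}\big(1-2H_{j-1}(f,t_\theta)/d\big)_+.$$

For each $f$ at most one summand is nonzero. Hence $f^*\ge1/2$ on $U_j$, its average on every cell is 1, and

$$|f^*-h^*|\le\min\{1/j,\ 4bH(f,h)/d\}\qquad\text{on }U_j.\tag{16}$$

It follows that $H_j^2-H_{j-1}^2\le8R^2H^2/(nd^2)\le32R^2H^2/T^2$, which is (14).

*Regularity.* If $H^2(f^*,h^*)\le1/n$, then $H^2(f,h)\le2/n$. So the contribution of $[0,1-\eta)$ to (1) tends to zero by the regularity of $\Sigma$. On $[1-\eta,1]$, the ratio $f^*/h^*$ tends to 1 uniformly as $H(f,h)\to0$. To see this, use the first bound in (16) for large $j$ and the second for the finitely many others. Thus $\Sigma^*$ is regular.

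*Nonequivalence.* Restrict both experiments, at sample size $n_j$, to the densities $t_1^*,\dots,t_m^*$ of step $j$. The squared distances between the Gaussian signals are $4n_jH^2(t_\theta^*,t_{\theta'}^*)$. The part to the left of $U_j$ contributes $2T^2$ up to an error $\tau_j/2$. The interval $U_j$ contributes exactly $2(T_*^2-T^2)$, and the later intervals contribute at most $\tau_j/2$. So $\mathbb G_{n_j}$ is within $1/j$ of $\mathbb O(m,T_*)$, and $\mathbb O(m,2T)\succeq\mathbb O(m,T_*)$.

In the sample, the number of points in $U_j$ is Binomial$(n_j,\kappa m/n_j)$. Given this number, the half-cell counts have the same law as in $\mathbb C(m,\kappa,R)$. Hence $\delta(\mathbb E_{n_j},\mathbb C(m,\kappa,R))\le1/j$. By (15) and the triangle inequality,

$$\delta(\mathbb G_{n_j}(\Sigma^*),\mathbb E_{n_j}(\Sigma^*))\ge J(j)-3/j\to1.\qquad\square$$

## 8. Facts on experiments

For experiments $\mathbb E=(P_\theta)$ and $\mathbb F=(Q_\theta)$ with the same parameter set, put

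$$\delta(\mathbb E,\mathbb F)=\inf_{\mathsf K}\sup_\theta\sup_A|\mathsf KP_\theta(A)-Q_\theta(A)|,\qquad\Delta(\mathbb E,\mathbb F)=\max\{\delta(\mathbb E,\mathbb F),\delta(\mathbb F,\mathbb E)\}.$$

This is half the quantity used by Nussbaum (1996). Our experiments are dominated and have Polish sample spaces, so $\mathsf K$ may be taken to range over Markov kernels (his Proposition 9.2). The deficiency satisfies the triangle inequality and does not increase when the parameter set is reduced.

**(F1)** For a finite parameter set, $\delta(\mathbb E,\mathbb F)$ is the supremum of the Bayes gain in $\mathbb F$ minus the Bayes gain in $\mathbb E$. The supremum is over all priors $\pi$, finite decision sets, and gain functions $\psi$ with values in $[0,1]$ [Le Cam (1964); Strasser (1985)]. If an experiment has densities $\Lambda_\theta$ with respect to a probability measure $P_0$, its Bayes gain is $E_0\max_d\sum_\theta\pi_\theta\psi(\theta,d)\Lambda_\theta$.

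**(F2)** By sufficiency, $\mathbb P_s\otimes\mathbb P_t$ is equivalent to $\mathbb P_{s+t}$, and likewise for $\mathbb G$. In both $\mathbb P_t$ and $\mathbb G_t$, the laws under $f$ and $h$ have Hellinger affinity $\exp\{-tH^2(f,h)/2\}$. Their total variation distance is therefore at most $t^{1/2}H(f,h)$.

**(F3)** In a standard Gaussian shift, the laws with signals $s$ and $s'$ are within $|s-s'|$ in total variation. Up to equivalence, the experiment is determined by the mutual distances of its signals. For a fixed finite parameter set, this dependence is continuous in $\Delta$: move one signal to the origin and take the square root of the Gram matrix.

**(F4)** For every $\alpha\in(0,1]$, $\Delta(\mathbb E_n(\Sigma_\alpha),\mathbb P_n(\Sigma_\alpha))\to0$ [Low and Zhou (2007), Theorem 2 and Remark 2].
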